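\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,amsfonts}
\usepackage{booktabs}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathsf{h}}
\newcommand{\g}{\mathsf{g}}
\newcommand{\eb}{\epsilon_{\mathsf{bsc}}}
\newcommand{\zb}{z_{\mathsf{bsc}}}
\newcommand{\BMS}{\{\mathrm{BMS}(c)\}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{The Least Degraded and the Least Upgraded Channel via a Chord and a Tangent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider all binary-input memoryless output-symmetric (BMS) channels
of capacity $c\in(0,1)$. We give a short derivation of the least
degraded and the least upgraded channel of this family, which were
studied by Liu, Hassani, and Urbanke. Each of their two extremal
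theorems follows by averaging a single inequality, a chord bound in
one case and a tangent bound in the other. We also show that their
formulas for the least degraded channel and its capacity hold exactly
when $c\le c_0\approx0.567$, and we give the correct formulas for
$c>c_0$.
\end{abstract}

\section{Introduction}
Degradation is a partial order on binary-input memoryless
output-symmetric (BMS) channels, and performance guarantees pass from
a channel to every channel above it \cite{ru08}. It is therefore
useful to enclose a whole family between two channels as tightly as
possible. Let $\BMS$ be the family of BMS channels of capacity $c$,
where $0<c<1$ throughout. Its greatest lower bound among BMS channels
is called the {\em least degraded} channel, and its least upper bound
is called the {\em least upgraded} channel.

Liu, Hassani, and Urbanke \cite{lhu13} reduced the search for these
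channels to maximizing and minimizing a linear functional
$\Lambda_a(z)$ over $a\in\BMS$, and they found both extreme values
\cite[Thms.~3 and 11]{lhu13}. Their proofs start from a discrete
optimizer and move its probability masses. For the minimum this takes
a merging argument, a perturbation argument, a Lagrange multiplier
computation, and a comparison of three cases
\cite[Lemmas~7--10, Thm.~11]{lhu13}. We know of no later proof.

We instead bound the kernel of $\Lambda_a(z)$ directly in terms of the
capacity kernel and take expectations. One inequality gives the
maximum and another gives the minimum. They apply to every BMS channel,
discrete or not, and their equality cases exhibit the optimizers.

One part of \cite{lhu13} needs a correction. The least degraded
channel is the concave envelope of the maximum, and
\cite[Cor.~4]{lhu13} asserts without proof that this envelope consists
of two line segments. The capacity formula $c^2/(1-2\eb)$ of
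\cite[Thm.~5]{lhu13} rests on this assertion; here $\eb$ is the
crossover probability of the binary symmetric channel (BSC) of capacity
$c$. We prove that both statements are true for
$c\le c_0\approx0.567$ and false for $c>c_0$, and we determine the
channel and its capacity in both ranges. This step uses one short
calculus lemma.

The method is classical. Bounding an expectation through a pointwise
inequality that is tight on the support of an extremal law goes back to
Chebyshev and Markov; see \cite{ks66}. In actuarial science, sharp
bounds on $\E(R-z)_+$ under moment constraints, and the extremal laws
that they define, are treated in \cite{dg82,hurlimann08}; see
\cite{kc26} for recent work under tail constraints. The underlying
lattice structure is described in \cite{ms06}. Our chord inequality is
the one behind the mass-splitting step in \cite{lhu13}, and our
tangency condition is the stationarity equation found there. The
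saving comes from using them as bounds valid for all channels at once.

\subsection{Channel Model}
Let $a$ be a BMS channel with input $X\in\{\pm1\}$ and output $Y$.
Conditioned on $X=1$, put
\begin{equation*}
R\triangleq\left|\frac{p_{Y|X}(Y|1)-p_{Y|X}(Y|-1)}
{p_{Y|X}(Y|1)+p_{Y|X}(Y|-1)}\right|\in[0,1].
\end{equation*}
The distribution function $|\mathfrak{A}|$ of $R$ is the
$|D|$-distribution of $a$ \cite{ru08}. Every law on $[0,1]$ occurs:
draw $R$, send the input through a BSC with crossover probability
$(1-R)/2$, and reveal $R$ to the receiver. We identify channels that
have the same $|D|$-distribution.

\subsection{Functionals of Densities}
Let $h_2$ be the binary entropy function, and set
$\h(x)\triangleq h_2((1-x)/2)$ and $\g\triangleq1-\h$. The capacity of
$a$ is $\mathrm{C}(a)=\E\,\g(R)$. Since
\begin{equation*}
\g'(x)=\frac12\log_2\frac{1+x}{1-x},\qquad
\g''(x)=\frac{1}{(1-x^2)\ln2},
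\end{equation*}
the kernel $\g$ is strictly convex and increases from $\g(0)=0$ to
$\g(1)=1$. We write
\begin{equation*}
b\triangleq\g^{-1}(c)=1-2\eb,
\end{equation*}
so that the BSC of capacity $c$ has $R=b$. Convexity gives $c<b$.

\subsection{Degradedness}
A channel $a'$ is {\em degraded} with respect to $a$, and $a$ is
{\em upgraded} with respect to $a'$, if $a'$ can be obtained by passing
the output of $a$ through a further memoryless channel. For
$z\in[0,1]$, define
\begin{equation}\label{eq-Lambda}
\begin{aligned}
\Lambda_a(z)\triangleq\int_z^1|\mathfrak{A}|(x)\dd x
&=\E\min\{1-z,1-R\}\\
&=1-z-\E(R-z)_+,
\end{aligned}
\end{equation}
where $u_+=\max\{u,0\}$. We use the following textbook criterion,
which is also the starting point of \cite{lhu13}. It serves only to
translate statements about $\Lambda_a$ into statements about
degradation.

\begin{lemma}[{\cite[Ch.~4]{ru08}}]\label{lem-order}
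For BMS channels $a$ and $a'$, the channel $a'$ is degraded with
respect to $a$ if and only if $\Lambda_a\le\Lambda_{a'}$ on $[0,1]$.
\end{lemma}

Call a function on $[0,1]$ {\em admissible} if it is concave,
non-increasing, $1$-Lipschitz, and zero at $1$. Every $\Lambda_a$ is
admissible. Conversely, every admissible $\Lambda$ belongs to exactly
one channel, whose $|D|$-distribution on $[0,1)$ is the right
derivative of $-\Lambda$.

Finally, averaging Taylor's formula
$\g(x)=\int_0^1(x-z)_+\,\g''(z)\dd z$ gives
\begin{equation}\label{eq-cap}
\mathrm{C}(a)=\int_0^1\bigl(1-z-\Lambda_a(z)\bigr)\g''(z)\dd z.
\end{equation}
In particular, the least degraded channel has the highest capacity
among the lower bounds of $\BMS$, and the least upgraded channel has
the lowest capacity among its upper bounds.

\section{Least Degraded Channel}
Let $\overline{\Lambda}(z)\triangleq\sup\{\Lambda_a(z):a\in\BMS\}$, and
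put
\begin{equation*}
\phi(z)\triangleq\frac{1-z}{\h(z)},\qquad 0\le z<1.
\end{equation*}
We first recover \cite[Thm.~3]{lhu13}.

\begin{theorem}\label{thm-max}
For every $c\in(0,1)$, the supremum is attained and
\begin{equation*}
\overline{\Lambda}(z)=\begin{cases}
(1-c)\phi(z)&\text{if }0\le z\le b,\\
1-z&\text{if }b\le z\le1.
\end{cases}
\end{equation*}
\end{theorem}
\begin{proof}
Let $z\le b$. For all $x\in[0,1]$,
\begin{equation}\label{eq-chord}
\min\{1-z,1-x\}\le\phi(z)\h(x).
\end{equation}
For $x\le z$ this holds because $\h$ decreases. For $x\ge z$ it says
that the concave function $\h$ lies above its chord over $[z,1]$.
Taking expectations gives $\Lambda_a(z)\le(1-c)\phi(z)$. Since
\eqref{eq-chord} is tight at $x=z$ and $x=1$, the bound is attained by
the channel with mass $(1-c)/\h(z)\le1$ at $z$ and the rest at $1$,
which has capacity $c$. For $z\ge b$, the BSC attains the trivial bound
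$\Lambda_a(z)\le1-z$.
\end{proof}

By Lemma~\ref{lem-order}, the least degraded channel corresponds to the
smallest admissible function above $\overline{\Lambda}$. To find it we
need the slopes
\begin{equation*}
\sigma(z)\triangleq\frac{\phi(z)-1}{z}
\end{equation*}
of the chords of $\phi$ that start at $(0,\phi(0))=(0,1)$.

\begin{lemma}\label{lem-shape}
The equation $\phi'(z)=\sigma(z)$ has a unique root $z_0\in(0,1)$. The
function $\sigma$ is negative, strictly increasing on $(0,z_0]$, and
strictly decreasing on $[z_0,1)$. Moreover, $\phi$ is concave on
$[z_0,1)$.
\end{lemma}
\begin{proof}
The computation is in the Appendix.
\end{proof}

Set $c_0\triangleq\g(z_0)$, so that $c\le c_0$ if and only if
$b\le z_0$. Numerically, $z_0\approx0.822$ and $c_0\approx0.567$.

\begin{corollary}\label{cor-deg}
Let $c\in(0,1)$ and $m\triangleq\min\{b,z_0\}$. The least degraded
channel exists, and its $\Lambda$ function is
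\begin{equation*}
\Lambda^*(z)=\begin{cases}
(1-c)\bigl(1+\sigma(m)z\bigr)&\text{if }0\le z\le m,\\
(1-c)\phi(z)&\text{if }m\le z\le b,\\
1-z&\text{if }b\le z\le1.
\end{cases}
\end{equation*}
\end{corollary}
\begin{proof}
The function $\Lambda^*$ is $\overline{\Lambda}$ with the part over
$[0,m]$ replaced by its chord. Hence it lies below every concave
majorant of $\overline{\Lambda}$, and in particular below $1-z$. It
lies above $\overline{\Lambda}$ because $\sigma(z)\le\sigma(m)$ on
$(0,m]$.

It remains to see that $\Lambda^*$ is admissible. On $[0,b]$ it is
either linear, or a concave arc preceded by its tangent at $z_0$, so it
is concave there. Its initial slope is negative. Its left slope at $b$
is at least $-1$, since $\Lambda^*(z)\le1-z$ with equality at $b$.
Thus it is concave on $[0,1]$, with slopes in $[-1,0]$.
\end{proof}

Let $a_{\mathsf e}$ be the channel with mass $c/b$ at $b$ and the rest
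at $0$. It is the BSC of capacity $c$ followed by an erasure with
probability $1-c/b$, and
\begin{equation}\label{eq-erase}
\Lambda_{a_{\mathsf e}}(z)=\begin{cases}
1-c-(1-c/b)z&\text{if }0\le z\le b,\\
1-z&\text{if }b\le z\le1.
\end{cases}
\end{equation}
This is the function given in \cite[Cor.~4]{lhu13}. Its first piece is
the chord of $\overline{\Lambda}$ over $[0,b]$.

\begin{theorem}\label{thm-cap}
If $0<c\le c_0$, the least degraded channel is $a_{\mathsf e}$, and its
capacity is
\begin{equation*}
\mathrm{C}^*=\frac{c^2}{1-2\eb}.
\end{equation*}
If $c_0<c<1$, then $a_{\mathsf e}$ is not a lower bound of $\BMS$, and
the least degraded channel has capacity
\begin{equation}\label{eq-cap-high}
\mathrm{C}^*=\log_2(1+b)-(1-c)
\left(\kappa+\int_{z_0}^b\frac{\mathrm{d}z}{(1+z)\h(z)\ln2}\right),
\end{equation}
where $\kappa\triangleq\phi(z_0)\g'(z_0)-\sigma(z_0)\g(z_0)$. This
value is strictly less than $c^2/(1-2\eb)$.
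\end{theorem}
\begin{proof}
If $c\le c_0$, then $m=b$ and $\Lambda^*=\Lambda_{a_{\mathsf e}}$. The
capacity of $a_{\mathsf e}$ is $(c/b)\g(b)=c^2/b$.

Let $c>c_0$, so that $m=z_0<b$. Insert $\Lambda^*$ into \eqref{eq-cap}.
Since $\int_0^b(1-z)\g''(z)\dd z=\log_2(1+b)$, and integration by parts
gives $\int_0^{z_0}(1+\sigma(z_0)z)\g''(z)\dd z=\kappa$, we obtain
\eqref{eq-cap-high}. Concavity of $\Lambda^*$ gives
$\Lambda_{a_{\mathsf e}}\le\Lambda^*$, and $\sigma(b)<\sigma(z_0)$ gives
\begin{equation*}
\Lambda_{a_{\mathsf e}}(z_0)<\Lambda^*(z_0)=\overline{\Lambda}(z_0).
\end{equation*}
So $a_{\mathsf e}$ is not a lower bound by Lemma~\ref{lem-order}, and
$\mathrm{C}^*<c^2/b$ by \eqref{eq-cap}.
\end{proof}

\section{Least Upgraded Channel}
Let $\underline{\Lambda}(z)\triangleq\inf\{\Lambda_a(z):a\in\BMS\}$.
Here a tangent takes the place of the chord. The tangent to $\g$ at
$t\in(0,1)$ is
\begin{equation*}
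T_t(x)=\frac{1+x}{2}\log_2(1+t)+\frac{1-x}{2}\log_2(1-t),
\end{equation*}
and it vanishes at $\zeta(t)\triangleq t-\g(t)/\g'(t)\in(0,t)$. We have
$\zeta'=\g\g''/(\g')^2>0$, and $\zeta(t)\to1$ as $t\to1$. Hence $\zeta$
is an increasing bijection of $(0,1)$. Denote its inverse by $x(z)$.
Rewriting $T_t(z)=0$ shows that $x(z)$ is the unique solution
$t\in(0,1)$ of
\begin{equation*}
t=(1-t)^{\frac{z-1}{z+1}}-1,
\end{equation*}
and that
\begin{equation*}
\zb\triangleq\zeta(b)
=\frac{\log_2\bigl(4\eb(1-\eb)\bigr)}{\log_2\bigl(\eb/(1-\eb)\bigr)}.
\end{equation*}
These are the quantities that appear in \cite[Thm.~11]{lhu13}, which we
now recover.

\begin{theorem}\label{thm-min}
For every $c\in(0,1)$, the infimum is attained and, with $t=x(z)$,
\begin{equation*}
\underline{\Lambda}(z)=\begin{cases}
2\eb&\text{if }0\le z<\zb,\\[2pt]
\Bigl(1-\dfrac{c}{\g(t)}\Bigr)(1-z)\\
\qquad{}+\dfrac{c}{\g(t)}(1-t)&\text{if }\zb\le z<1,\\[2pt]
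0&\text{if }z=1.
\end{cases}
\end{equation*}
The middle expression equals $1-z-c/\g'(t)$.
\end{theorem}
\begin{proof}
Let $\zb\le z<1$, so that $t\ge b$. The function $\g$ is non-negative
and lies above its tangent $T_t(x)=\g'(t)(x-z)$. Therefore, for all
$x\in[0,1]$,
\begin{equation}\label{eq-tangent}
\g'(t)\,(x-z)_+\le\g(x).
\end{equation}
Taking expectations and using \eqref{eq-Lambda} gives
$\Lambda_a(z)\ge1-z-c/\g'(t)$. Since \eqref{eq-tangent} is tight at
$x=0$ and $x=t$, the bound is attained by the channel with mass
$c/\g(t)\le1$ at $t$ and the rest at $0$. This channel has capacity
$c$, and its $\Lambda$ function at $z$ is the middle expression.

For $z<\zb$, monotonicity and the case just proved give
$\Lambda_a(z)\ge\Lambda_a(\zb)\ge1-b=2\eb$, with equality for the BSC.
Finally, $\Lambda_a(1)=0$ for every $a$.
\end{proof}

\begin{corollary}\label{cor-up}
For every $c\in(0,1)$, the least upgraded channel exists, its $\Lambda$
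function is $\Lambda_*=\underline{\Lambda}$, and its capacity is
\begin{equation*}
\mathrm{C}_*=\g(\zb)+(b-\zb)\g'(\zb)
+c\int_{\zb}^1\frac{\g''(z)}{\g'(x(z))}\dd z.
\end{equation*}
\end{corollary}
\begin{proof}
A pointwise infimum of admissible functions is admissible. So
$\underline{\Lambda}$ belongs to a channel, which is the least upper
bound by Lemma~\ref{lem-order}. For the capacity, apply \eqref{eq-cap}:
the factor $1-z-\underline{\Lambda}(z)$ equals $b-z$ on $[0,\zb)$ and
$c/\g'(x(z))$ on $[\zb,1)$.
\end{proof}

\section{Numerical Results}
The failure of \eqref{eq-erase} at high capacity can be checked without
Lemma~\ref{lem-shape}. Take $c=0.9$. Since $h_2(0.015)>0.1$, we have
$b>0.97$, and so
\begin{equation*}
\Lambda_{a_{\mathsf e}}(0.8)<0.1-0.8\Bigl(1-\frac{0.9}{0.97}\Bigr)<0.0423.
\end{equation*}
Let $a$ have mass $0.1/h_2(0.1)$ at $0.8$ and the rest at $1$. Its
capacity is $0.9$, and $h_2(0.1)<0.47$ gives
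\begin{equation*}
\Lambda_a(0.8)=\frac{0.02}{h_2(0.1)}>0.0425.
\end{equation*}
Thus $a_{\mathsf e}$ is not degraded with respect to $a$. The plots of
$\overline{\Lambda}$ in \cite{lhu13} use $c=0.5<c_0$, where this effect
does not occur.

Table~\ref{tab} shows that the correction to the capacity is small at
the listed values of $c$. Its last column comes from numerical
integration of \eqref{eq-cap-high}, with $\kappa\approx1.095$. No proof
depends on these approximations.

\begin{table}[!htb]
\centering
\caption{The formula of \cite{lhu13} and the capacity of the least
degraded channel for $c>c_0$.}
\label{tab}
\begin{tabular}{ccc}
$c$&$c^2/(1-2\eb)$&$\mathrm{C}^*$\\
\toprule
$0.7$&$0.548$&$0.547$\\
$0.8$&$0.682$&$0.678$\\
$0.9$&$0.832$&$0.825$
\end{tabular}
\end{table}

\section{Conclusion and Open Problems}
Inequalities \eqref{eq-chord} and \eqref{eq-tangent} give the extreme
values of $\Lambda_a(z)$ over $\BMS$. Together with
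Lemma~\ref{lem-shape}, they determine both extreme channels and their
capacities for every $c\in(0,1)$. The argument relies on the family
being defined by one linear constraint on the $|D|$-distribution. It
does not address the question raised in \cite{lhu13} about the families
obtained after a polarization step, where $\Lambda$ depends
quadratically on the original distribution.

\appendix[Proof of Lemma~\ref{lem-shape}]
\begin{proof}
For $0<z<1$, put $A=\ln\frac{2}{1+z}$ and $B=\ln\frac{1+z}{1-z}$. Both
are positive, $A$ decreases to $0$, and $B$ increases from $0$ to
$\infty$. The function $H=\h\ln2$ satisfies $H=A+\frac{1-z}{2}B$ and
$H'=-B/2$. Differentiating $\phi=(1-z)(\ln2)/H$ and using
$\frac{1-z}{1+z}=e^A-1$, we get
\begin{align*}
\phi'&=-\frac{A\ln2}{H^2},\\
\phi''&=\frac{\ln2}{H^3}\left(\frac{H}{1+z}-AB\right)\\
&=\frac{AB\ln2}{H^3}\left[\frac{1}{(1+z)B}+\frac{e^A-1}{2A}-1\right].
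\end{align*}
The first line shows that $\sigma<0$. Both fractions in the square
brackets strictly decrease in $z$, so the bracket decreases from
$+\infty$ to $-1/2$. Hence $\phi''$ changes sign exactly once, from
positive to negative, say at $z_1$.

Now let $N=z^2\sigma'=z(\phi'-\sigma)=z\phi'-\phi+1$. Then $N(0)=0$ and
$N'=z\phi''$, so $N$ strictly increases up to $z_1$ and strictly
decreases afterwards. As $p=(1-z)/2\to0$, we have $A\sim p$ and
$H\sim p\ln(1/p)$, so $\phi'$ and $N$ tend to $-\infty$. Therefore $N$
has a unique zero $z_0\in(0,1)$, it is positive before $z_0$ and
negative after it, and $z_0>z_1$. All remaining claims follow.
\end{proof}

\end{document}
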